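# Near-optimal motif counting via color coding and fair adaptive sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to estimate the counts of all $k$-node graphlets of a graph, rare ones included, within a factor $1\pm\epsilon$. The best known method based on color coding is the adaptive sampler AGS of Bressan, Leucci and Panconesi. It takes $O(k^2)$ times as many samples as a clairvoyant algorithm, provided that all its greedy choices, which depend on the unknown counts, are correct. We give a sampler that takes at most $1+2\epsilon$ times as many, for every $k$ and with no such proviso. It draws spanning trees from a proportionally fair mixture, which can be computed without estimating the counts. A two-stage version also avoids the cost of a uniform union bound over the graphlets. When most tree copies are induced, we show that this version is asymptotically optimal around every input, including the leading constant, among algorithms that observe the types of the sampled graphlets. Finally, we prove that the factor $k^2$ is tight for AGS, so a new algorithm was necessary.

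## 1 Introduction

Graphlets, or motifs, are connected graphs on a few nodes. The numbers of their induced copies are standard features for comparing and classifying networks. On large graphs these numbers are too expensive to compute exactly, and one estimates them by sampling. The task we consider is the following. Given a graph $G$, an integer $k\ge3$ and $\epsilon,\delta\in(0,1)$, estimate the count of every $k$-node graphlet so that, with probability at least $1-\delta$, no estimate has relative error above $\epsilon$.

Uniform sampling is poorly suited to this task, because a few graphlets often account for nearly all copies. Color coding [1] offers a more flexible primitive. After a preprocessing that is linear in the size of $G$ for fixed $k$, one can choose a $k$-node tree, draw a random copy of it, and look at the graphlet induced by its nodes [4, 6]. Different trees favor different graphlets, so the question is which trees to draw.

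Bressan, Leucci and Panconesi [6, 7] answered it with Adaptive Graphlet Sampling (AGS), which picks the tree least likely to return a graphlet that has been seen often enough. They compare AGS with a clairvoyant algorithm that knows the best way to divide the samples among the trees. Their guarantee has two limitations. It loses a factor $O(k^2)$, and it assumes that AGS always identifies the best greedy choice, although AGS only has noisy estimates of the relevant probabilities. We remove both limitations.

### 1.1 Our results

Let $s$ be the number of graphlets to be counted. When we want all of them, $\ln s=\Theta(k^2)$. Let $z$ be the least number of samples with which a clairvoyant algorithm sees each of them once in expectation. The guarantee of [7] is then $O(\epsilon^{-2}z\ln(s)\ln(s/\delta))$ samples.

Our main result (Theorem 2) is a new algorithm, Fair Graphlet Sampling (FGS). It achieves the same accuracy with at most $1+2\epsilon$ times the clairvoyant cost, that is, with
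$$(2+O(\epsilon))\,\epsilon^{-2}z\ln(3s/\delta)$$
samples. No assumption is made on its choices.

The remaining factor $\ln s$ is wasteful when only a few graphlets are hard to find. We therefore consider a finer benchmark $Z_\delta$, which lies between $z\ln(1/\delta)$ and $z\ln(s/\delta)$. A two-stage version of FGS takes $O((\epsilon^{-2}+\ln k)Z_\delta)$ samples. As $\delta$ and $\epsilon^2\ln k$ tend to $0$, it takes $(2+o(1))\epsilon^{-2}Z_\delta$ samples, uniformly over all graphs (Theorem 4).

We complement these results with two lower bounds. In a small neighborhood of any input, every algorithm that sees only the tree totals and the types of its samples needs $(2-o(1))(1-\rho)\epsilon^{-2}Z_\delta$ samples to count the graphlets that are not trees (Theorem 5). Here $\rho$ is at most the largest probability that a sampled tree is not induced. Moreover, AGS can exceed the clairvoyant cost by a factor $\Omega(k^2)$ even when all its choices are correct (Theorem 6).

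**Technical contributions.** The probability that a tree yields a given graphlet is a known number multiplied by the unknown count of that graphlet. We thus face a covering program in which each row is known up to a scale factor. The maximizer of a weighted sum of *logarithms* of the rows does not depend on these factors. We show that this maximizer also makes the weighted sum of the rows themselves as large as the exponential weights method requires. Hence that method can be run without learning the counts.

**Remark.** Our bounds measure the number of samples, as do those for AGS. FGS does more computation between samples (Section 3.4), and we have not evaluated it experimentally.

**Manuscript organization.** After related work and notation, Section 2 presents the sampling model, the benchmarks and AGS. Section 3 contains the new algorithm and all upper and lower bounds.

### 1.2 Related work

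Color coding is due to Alon, Yuster and Zwick [1], and was turned into a graphlet sampler in [4]. AGS appeared in [6] and in its extended version [7]. From these papers we take the model, the covering benchmark, and the martingale approach to the estimator. Later work gives exactly uniform samplers [2], streaming algorithms [3] and an extension to hypergraphs [5]. These works aim at uniform samples or additive error. To our knowledge, the guarantee of AGS has not been improved.

Exponential weights are a classical tool for covering programs whose matrix is known [14], and so is the deletion of satisfied constraints (see [13]). Proportional fairness goes back to Eisenberg and Gale [9] and Kelly [12]. Its closest use to ours is by Im, Kulkarni and Munagala [11], who schedule jobs of unknown sizes under polyhedral constraints and obtain a constant ratio for weighted completion time. Our objective corresponds to the time of the last completion. We approach ratio one because each graphlet reveals its progress through the samples.

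We also use three standard ideas from Monte Carlo estimation: stopping after a fixed number of successes [8], weighting samples by a mixture distribution [15], and optimizing the mixture after a pilot run [10].

### 1.3 Preliminaries and notation

We write $H_1,H_2,\dots$ for the connected $k$-node graphs, up to isomorphism, and $T_1,T_2,\dots$ for the $k$-node trees, or *treelets*. The number of spanning trees of $H_i$ isomorphic to $T_j$ is $\sigma_{ij}$. For a nonnegative vector $x$ we let $|x|=\sum_jx_j$.

We use two standard inequalities. By the Chernoff bound, a sum $X$ of independent $[0,1]$-valued variables with mean $\mu$ satisfies $\Pr[|X-\mu|>\epsilon\mu]\le2e^{-\epsilon^2\mu/(2+\epsilon)}$. By Ville's inequality, a nonnegative supermartingale that starts at $1$ ever reaches $K$ with probability at most $1/K$.

## 2 Color coding and the AGS algorithm

### 2.1 The build-up and sampling phases

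Each node of $G$ receives one of $k$ colors at random. A subgraph is *colorful* if its nodes have distinct colors. From now on, $g_i$ is the number of colorful induced copies of $H_i$. Section 3.4 recalls how to pass to uncolored counts.

The build-up phase of [7] computes the number $t_j=\sum_i\sigma_{ij}g_i$ of colorful copies of each $T_j$, induced or not. We discard the treelets with $t_j=0$. It also provides a routine $\operatorname{sample}(T_j)$, which draws one of these copies uniformly and reports the graphlet it induces. The routine returns $H_i$ with probability $g_ib_{ij}$, where $b_{ij}=\sigma_{ij}/t_j$ is known.

An *algorithm* is given the totals $t_j$, calls this routine adaptively, and observes the types of the returned graphlets. We write $N$ for its number of calls.

Every nonnegative integer vector $g$ arises from a colored graph, namely the disjoint union of $g_i$ colorful copies of each $H_i$. Scaling $g$ does not change the sampling probabilities. In the lower bounds we therefore describe instances by rational vectors, and a common denominator is cleared at the end.

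### 2.2 Clairvoyant benchmarks

We are given a set $I$ of $s\ge1$ *target* graphlets, so $\ln s\le k^2$. In [7] every graphlet is a target. We assume $g_i>0$ for all $i\in I$, which AGS also needs in order to terminate. Section 3.4 treats absent graphlets.

An *allocation* is a vector $x\ge0$ indexed by the treelets, and a *mixture* is an allocation with $|x|=1$. Let
$$b_i(x)=\sum_jb_{ij}x_j,\qquad \mu_i(x)=g_i\,b_i(x).$$
Thus $\mu_i(x)$ is the expected number of occurrences of $H_i$ when each $T_j$ is sampled $x_j$ times. Define
$$z=\min\{|x|:\mu_i(x)\ge1\text{ for all }i\in I\},\qquad Z_\delta=\min\Big\{|x|:\sum_{i\in I}e^{-\mu_i(x)}\le\delta\Big\}.$$
Since $\mu_i(x)\le|x|$, we have $z\ge1$. Rescaling the optimal allocations gives
$$z\ln(1/\delta)\le Z_\delta\le z\ln(s/\delta).\tag{1}$$
For $K\ge1$, adding $\ln K$ times an optimal allocation for $z$ to $x$ shows that
$$\sum_{i\in I}e^{-\mu_i(x)}\le K\delta\quad\Longrightarrow\quad Z_\delta\le|x|+z\ln K.\tag{2}$$

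Given an integer threshold $\bar c$, a target is *covered* once it has been seen $\bar c$ times. The clairvoyant cost $\mathrm{OPT}(\bar c)$ of [7] is the minimum of $|x|$ over integer allocations with $\mu_i(x)\ge\bar c$ for all targets. Clearly $\mathrm{OPT}(\bar c)\ge\bar cz$.

The quantity $\bar cz$ is also a lower bound on $\mathbb E N$ for every adaptive algorithm that covers all targets, even one that knows $g$. Indeed, if $x_j$ is its expected number of calls on $T_j$, then it sees $H_i$ exactly $\mu_i(x)$ times in expectation.

### 2.3 Guarantees of AGS

AGS samples the treelet that minimizes an estimate of the probability of returning a covered graphlet. It stops when all graphlets are covered. We call its choices *exact* if they minimize the true probability.

**Theorem 1** ([7], Theorems 4 and 6). *Let every graphlet be a target, and let $\bar c=\lceil4\epsilon^{-2}\ln(2s/\delta)\rceil$. If the choices of AGS are exact, then with probability at least $1-\delta$ all its estimates are within a factor $1\pm\epsilon$, and it makes $O(\ln s)\cdot\mathrm{OPT}(\bar c)=O(k^2)\cdot\mathrm{OPT}(\bar c)$ calls.*

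We quote this theorem for comparison only.

## 3 Sampling treelets from fair mixtures

### 3.1 Fair Graphlet Sampling (FGS)

An example shows what goes wrong with the greedy rule. Suppose the targets form many groups, of sizes $2,4,8,\dots$. One shared treelet returns every target with the same small probability. Each group also has a private treelet, which returns its members three times as often and returns no other target. The greedy rule prefers the private treelet of the largest remaining group, so it handles the groups one after the other. The shared treelet would handle all of them at once.

FGS differs in two ways. It gives each uncovered target the weight $e^{-\eta c_i}$, where $c_i$ is the number of times the target has been seen. It then samples from the mixture that maximizes the weighted sum of the logarithms of the rates $b_i(p)$. The parameter $r$ below allows an early stop, and equals $0$ except in Section 3.3.2.

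**Algorithm** FGS$(I,\bar c,\eta,r)$

1. Set $U\leftarrow I$, and set $c_i\leftarrow0$ and $w_i\leftarrow0$ for all $i\in I$.
2. While $|U|>r$:
   - Let $p$ be a mixture that maximizes $\sum_{i\in U}e^{-\eta c_i}\ln b_i(p)$.
   - For every $i\in U$, set $w_i\leftarrow w_i+b_i(p)$.
   - Draw $j$ from $p$, and let $H_i$ be the result of $\operatorname{sample}(T_j)$.
   - If $i\in U$, increment $c_i$, and remove $i$ from $U$ if $c_i=\bar c$.
3. Return $\hat g_i=\bar c/w_i$ for every $i\in I\setminus U$.

### 3.2 Approximation guarantees of FGS

Our main result is the following.

**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$, and set*
$$L=\ln(3s/\delta),\qquad\bar c=\lceil2(1+\epsilon)^2\epsilon^{-2}L\rceil,\qquad\eta=\sqrt{L/\bar c}.$$
*With probability at least $1-\delta$, FGS$(I,\bar c,\eta,0)$ returns estimates with $|\hat g_i-g_i|\le\epsilon g_i$ for all $i\in I$, and*
$$N\le(1+2\epsilon)\,\bar cz\le(1+2\epsilon)\,\mathrm{OPT}(\bar c).$$
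*The same bound holds for $\mathbb EN$.*

We prove the accuracy claim here and the bound on $N$ in Section 3.3.1. The next lemma is a sharper form of the martingale argument of [7]. Like that argument, it does not depend on how the treelets are chosen.

**Lemma 1.** *Fix a graphlet and any adaptive sampling rule. Let $P_n$ be the probability, given the past, that step $n$ returns the graphlet, and let $W_n=P_1+\dots+P_n$. For $\epsilon\in(0,1)$, the probability that the $\bar c$-th occurrence happens at a step $n$ with $\bar c/W_n\notin[1-\epsilon,1+\epsilon]$ is at most*
$$2\exp\Big(-\frac{\epsilon^2\bar c}{2(1+\epsilon)^2}\Big).$$

*Proof.* Let $C_n$ be the number of occurrences in the first $n$ steps. For $a\in\{\epsilon,-\epsilon\}$, the process $Y_n=(1+a)^{C_n}e^{-aW_n}$ is a nonnegative supermartingale, because $(1+aP_n)e^{-aP_n}\le1$.

Suppose $C_n=\bar c$. Take $a=\epsilon$ if $\bar c/W_n>1+\epsilon$, and $a=-\epsilon$ if $\bar c/W_n<1-\epsilon$. In both cases $aW_n<a\bar c/(1+a)$, so
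$$\frac{\ln Y_n}{\bar c}\ge\ln(1+a)-\frac a{1+a}=\int_0^a\frac{v\,dv}{(1+v)^2}\ge\frac{\epsilon^2}{2(1+\epsilon)^2}.$$
Now apply Ville's inequality for each value of $a$. ∎

In FGS we have $P_n=g_ib_i(p)$ for the current mixture $p$. When $i$ leaves $U$ we therefore have $W_n=g_iw_i$, that is, $\hat g_i/g_i=\bar c/W_n$. With the parameters of Theorem 2, some estimate is inaccurate with probability at most $2se^{-L}=2\delta/3$.

### 3.3 Sampling efficiency of FGS

#### 3.3.1 Near-optimality of FGS

We bound the number of calls for an arbitrary threshold.

**Theorem 3.** *Let $\bar c\ge1$, $L\ge1+\ln s$ and $\eta=\sqrt{L/\bar c}$, and put*
$$n_0=z\big(\sqrt{\bar c}+\sqrt L\big)^2=(1+\eta)^2\,\bar cz.$$
*Then FGS$(I,\bar c,\eta,0)$ satisfies $\mathbb EN\le n_0$ and $\Pr[N>n_0]\le se^{-L}$.*

In particular, for the threshold of Theorem 1 and $\delta\le1/2$, the choice $L=\ln(2s/\delta)$ gives the ratio $(1+\epsilon/2)^2$ in place of $O(k^2)$.

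For the proof, consider the start of an iteration and define
$$\Psi=\sum_{i\in U}e^{-\eta c_i},\qquad y_i=e^{-\eta c_i}/\Psi,\qquad\beta=1-e^{-\eta}.$$
Since $e^{-\eta}\le1/(1+\eta)$, we have $1/\beta\le1+1/\eta$. The key step compares $p$, which is computed without knowing $g$, with a mixture that may depend on $g$.

**Lemma 2.** *The mixture $p$ chosen by FGS satisfies, for every mixture $q$,*
$$\sum_{i\in U}y_i\,\mu_i(p)\ge\Big(\sum_{i\in U}y_i\sqrt{\mu_i(q)}\Big)^2.$$

*Proof.* The function $\sum_iy_i\ln b_i(\cdot)$ is finite at the uniform mixture, so $b_i(p)>0$ for all $i\in U$. Its derivative at the maximizer $p$ in the direction $q-p$ is nonpositive. As $\sum_iy_i=1$, this means that
$$\sum_{i\in U}y_i\frac{\mu_i(q)}{\mu_i(p)}=\sum_{i\in U}y_i\frac{b_i(q)}{b_i(p)}\le1.\tag{3}$$
The equality holds because the unknown counts cancel. By Cauchy–Schwarz,
$$\Big(\sum_iy_i\sqrt{\mu_i(q)}\Big)^2\le\Big(\sum_iy_i\frac{\mu_i(q)}{\mu_i(p)}\Big)\Big(\sum_iy_i\mu_i(p)\Big)\le\sum_iy_i\mu_i(p).\qquad∎$$

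**Lemma 3.** *Suppose FGS is run on $s$ targets, and there are constants $\Psi_*,\nu>0$ such that every iteration has $\Psi\ge\Psi_*$ and $\sum_{i\in U}y_i\mu_i(p)\ge\nu$. Then $\Pr[N>n]\le(s/\Psi_*)e^{-\beta\nu n}$ for every integer $n\ge0$.*

*Proof.* Let $\Psi_n$ be the value of $\Psi$ after $n$ iterations if $N>n$, and $0$ otherwise. An occurrence of $H_i$ with $i\in U$ lowers $\Psi$ by at least $\beta y_i\Psi$, and nothing raises $\Psi$. So, given the past, the expectation of $\Psi_{n+1}$ is at most $(1-\beta\nu)\Psi_n$. It follows that $\Psi_*\Pr[N>n]\le\mathbb E\Psi_n\le se^{-\beta\nu n}$. ∎

*Proof of Theorem 3.* Dividing an optimal allocation for $z$ by $z$ gives a mixture $q$ with $\mu_i(q)\ge1/z$ for all targets. By Lemma 2, we can apply Lemma 3 with $\nu=1/z$ and $\Psi_*=e^{-\eta(\bar c-1)}$. Since $\beta/z\le\eta$, for every real $n\ge0$ we get
$$\Pr[N>n]\le se^{\eta(\bar c-1)-\beta(n-1)/z}\le se^{\eta\bar c-\beta n/z}.$$
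The choice of $\eta$ gives
$$n_0=z(1+1/\eta)(\eta\bar c+L)\ge(z/\beta)(\eta\bar c+L).$$
Hence $\Pr[N>n_0]\le se^{-L}$. Moreover,
$$\mathbb EN\le\int_0^\infty\min\{1,se^{\eta\bar c-\beta n/z}\}\,dn=\frac z\beta(\eta\bar c+\ln s+1)\le n_0.\qquad∎$$

*Proof of Theorem 2.* Here $L\ge1+\ln s$ and $\eta\le\epsilon/\sqrt2$, so $(1+\eta)^2\le1+2\epsilon$. By Theorem 3, the bound on $N$ holds in expectation and fails with probability at most $\delta/3$. By Section 3.2, the estimates fail with probability at most $2\delta/3$. ∎

#### 3.3.2 A two-stage version of FGS

Theorem 2 demands the same confidence from every target. It can be cheaper to let the hardest targets take most of the failure probability. For example, if one target is far harder to sample than all the others, then $Z_\delta$ is close to $z\ln(1/\delta)$. The next theorem attains this finer benchmark without being told which targets are hard.

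**Theorem 4.** *Let $\epsilon\le1/2$ and $\delta\le1/16$. There is an algorithm that, with probability at least $1-\delta$, estimates all targets within a factor $1\pm\epsilon$ using $N=O((\epsilon^{-2}+\ln k)Z_\delta)$ calls. If $\epsilon^2\ln k\le1/8$, the bound improves to*
$$N\le\Big(2+O\Big((\epsilon^2\ln k)^{1/3}+\frac1{\ln(1/\delta)}\Big)\Big)\frac{Z_\delta}{\epsilon^2}.$$
*The implied constants are absolute.*

The first stage computes rough estimates.

**Lemma 4.** *Let $\gamma\le1/2$ and $\delta\le1/16$. With probability at least $1-\delta/2$, one can estimate all targets within a factor $1\pm\gamma$ using $O(\gamma^{-2}Z_\delta\ln k)$ calls.*

*Proof.* We work in rounds. Let $I'$ be the set of targets that have no estimate yet, and let $u=|I'|$. While $u>1/\delta$, run FGS$(I',\bar c,\eta,\sqrt u)$ on fresh samples, with
$$\bar c=\lceil18\gamma^{-2}\ln u\rceil,\qquad\eta=\frac{\ln u}{4\bar c},$$
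and keep the estimates it returns. Each round leaves at most $\sqrt u$ targets. Since $\ln s\le k^2$, there are $O(\ln k)$ rounds.

Fix a round and condition on the earlier ones. By Lemma 1, the round returns an inaccurate estimate with probability at most $2u\cdot u^{-4}$.

To bound its length, let $x^*$ attain $Z_\delta$, and call a target *slow* if $\mu_i(x^*)<\frac14\ln u$. Each slow target contributes more than $u^{-1/4}$ to $\sum_ie^{-\mu_i(x^*)}\le\delta$. So there are at most $\delta u^{1/4}$ slow targets.

In every iteration, more than $\sqrt u$ targets are uncovered, and each has weight between $e^{-\eta\bar c}=u^{-1/4}$ and $1$. Hence $\Psi\ge u^{1/4}$, and the values $y_i$ of the slow targets sum to at most $\delta\le1/2$. Lemma 2 with $q=x^*/Z_\delta$ gives
$$\sum_{i\in U}y_i\mu_i(p)\ge\frac14\cdot\frac{\ln u}{4Z_\delta}.$$
By Lemma 3, the round takes more than $\lceil64Z_\delta/\beta\rceil=O(\gamma^{-2}Z_\delta)$ calls with probability at most $u^{3/4}u^{-4}\le u^{-3}$.

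Thus a round fails with conditional probability at most $3u^{-3}$. In every execution, the values of $u$ are distinct integers above $1/\delta\ge16$. So some round fails with probability at most $3\delta\sum_{u>16}u^{-2}\le\delta/4$.

After the last round, at most $1/\delta$ targets remain. If there are any, apply Theorem 2 to them with parameters $\gamma$ and $\delta/4$. This takes $O(\gamma^{-2}z\ln(1/\delta))$ calls, which is $O(\gamma^{-2}Z_\delta)$ by (1). ∎

*Proof of Theorem 4.* Apply Lemma 4 with $\gamma=\min\{1/2,(\epsilon^2\ln k)^{1/3}\}$, and suppose it succeeds. Dividing its estimates by $1+\gamma$ gives numbers $\ell_i$ with $\frac{1-\gamma}{1+\gamma}g_i\le\ell_i\le g_i$. Let $x$ solve the convex program
$$\min\Big\{|x|:\ x\ge0,\ \sum_{i\in I}e^{-\ell_ib_i(x)}\le\delta/4\Big\}.$$
Then $\sum_ie^{-\mu_i(x)}\le\delta/4$. Moreover, by (2) and (1),
$$|x|\le\frac{1+\gamma}{1-\gamma}Z_{\delta/4}\le\frac{1+\gamma}{1-\gamma}\Big(1+\frac{\ln4}{\ln(1/\delta)}\Big)Z_\delta.$$

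Take $n=\lceil(2+\epsilon)\epsilon^{-2}|x|\rceil$ fresh independent samples from the mixture $p=x/|x|$. If $H_i$ occurs $c_i$ times, return $c_i/(nb_i(p))$. The mean of $c_i$ is $ng_ib_i(p)\ge(2+\epsilon)\epsilon^{-2}\mu_i(x)$. By the Chernoff bound, some estimate is inaccurate with probability at most $2\sum_ie^{-\mu_i(x)}\le\delta/2$.

The total number of calls is $n+O(\gamma^{-2}Z_\delta\ln k)$. If $\epsilon^2\ln k\le1/8$, then $\gamma^{-2}\ln k=\gamma\epsilon^{-2}$ and $\epsilon\le\gamma$. Otherwise $\gamma=1/2$. Both claims follow. ∎

#### 3.3.3 A general lower bound

An algorithm does not have to cover the graphlets in order to count them. It may use any estimator, and it may exploit the identities $t_j=\sum_i\sigma_{ij}g_i$. We now prove a lower bound that allows for this.

Suppose that no target is a tree. Let $\tau_j$ be the number of colorful induced copies of $T_j$, let $m_j=\sum_{i\in I}\sigma_{ij}g_i$, and define
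$$\rho=\max_{j:\,m_j>0}\frac{m_j}{m_j+\tau_j}.$$
So $\rho$ is small when the targets are rare compared with their spanning trees, counted as induced graphlets. We say that an instance $g'$ is *$\xi$-close* to $g$ if it has the same totals $t_j$, and $(1-\xi)g_i\le g_i'\le g_i$ for all $i\in I$.

**Theorem 5.** *For every $\xi\in(0,1)$ there is $\epsilon_0>0$, depending only on $\xi$, such that the following holds for all rational $\epsilon\le\epsilon_0$ and all $\delta\le\epsilon_0$. Take any $k$, any instance $g$, and any target set containing no tree. Suppose that, on every instance $\xi$-close to $g$, an algorithm estimates all targets within a factor $1\pm\epsilon$ with probability at least $1-\delta$. Then on one of these instances*
$$\mathbb EN\ge(2-\xi)(1-\rho)\,\epsilon^{-2}Z_\delta,$$
*where $\rho$ and $Z_\delta$ refer to $g$.*

*Proof.* We may assume that $\rho<1$ and that $\mathbb EN$ is finite on all these instances. Let $M\ge4$ be an integer to be chosen from $\xi$. Take $\epsilon_0$ so small that $M\epsilon_0\le\min\{\xi,1/2\}$.

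**A random instance.** For each $i\in I$, draw $h_i$ independently and uniformly from $\{1,\dots,M\}$, and set $g_i'=(1-h_i\epsilon)g_i$. Increase each $\tau_j$ so that $t_j$ is unchanged, and keep all other counts. The resulting instance is $\xi$-close to $g$.

We simulate $\operatorname{sample}(T_j)$ on it as follows. With probability $g_ib_{ij}/\rho$, the call enters *slot* $i\in I$. There it returns $H_i$ with probability $\phi_{h_i}$, where $\phi_h=\rho(1-h\epsilon)$, and it returns $T_j$ otherwise. Outside the slots, the call returns each non-target graphlet other than $T_j$ with its original probability. It returns $T_j$ with the remaining probability $(\tau_j+m_j-m_j/\rho)/t_j$, which is nonnegative by the definition of $\rho$. This gives the correct distribution.

Let the *transcript* consist of the algorithm's random choices, its samples, and the slots entered. Only the outcomes inside slot $i$ depend on $h_i$, so the likelihood of a transcript factors over the targets. Given the transcript, the $h_i$ are therefore independent. Let $\pi_i$ be the posterior distribution of $h_i$, and let $f_i$ be the posterior probability that the estimate of $g_i'$ is inaccurate.

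The posterior failure probability is $1-\prod_i(1-f_i)\ge1-e^{-\sum_if_i}$, and its mean is at most $\delta$. Let $B$ be the event that $\sum_if_i\le2M\delta$. Outside $B$, the posterior failure probability is at least $1-e^{-2M\delta}\ge M\delta$. Hence
$$\Pr[B]\ge1-1/M.\tag{4}$$

**One target.** Let $x_j$ be the expected number of calls on $T_j$, averaged also over the instance. Let $n_i$ be the number of visits to slot $i$. Then $\mathbb En_i=\mu_i(x)/\rho$, where $\mu_i$ refers to $g$.

Let $A_i$ be the event $1<h_i<M$. On this event, no estimate is accurate for both values $h_i-1$ and $h_i+1$. Indeed, with $v=1-h_i\epsilon$,
$$(1-\epsilon)(v+\epsilon)-(1+\epsilon)(v-\epsilon)=2\epsilon(1-v)>0.$$
So on $A_i$ we have $f_i\ge\min_\pm\pi_i(h_i\pm1)$, that is,
$$\ln\frac1{f_i}\le\ln\frac1{\pi_i(h_i)}+\max\{\Lambda_+,\Lambda_-\},\qquad\Lambda_\pm=\ln\frac{\pi_i(h_i)}{\pi_i(h_i\pm1)}.\tag{5}$$
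The first term on the right is nonnegative. Its expectation is a conditional entropy, so it is at most $\ln M$.

Each $\Lambda_\pm$ is a sum of $n_i$ log-likelihood ratios of Bernoulli trials, with true parameter $\phi=\phi_{h_i}$ and alternative $\phi'=\phi_{h_i\pm1}$. Note that $|\phi-\phi'|=\rho\epsilon$. Put
$$\kappa=\frac{\epsilon^2}{2(1-\rho)(1-M\epsilon)}.$$
Every $v$ between $\phi$ and $\phi'$ satisfies $v(1-v)\ge\rho\epsilon^2/(2\kappa)$. It also satisfies $\phi(1-\phi)\le4v(1-v)$, because $|\phi-v|\le\rho\epsilon\le\min\{v,1-v\}$. So the mean and the variance of one term are, respectively,
$$\int_\phi^{\phi'}\frac{v-\phi}{v(1-v)}\,dv\le\rho\kappa,\qquad\phi(1-\phi)\Big(\int_\phi^{\phi'}\frac{dv}{v(1-v)}\Big)^2\le8\rho\kappa.$$

Let $D_\pm$ be the sum of the centered terms. Given the instance, it is a stopped martingale, so
$$\mathbb E[\mathbf 1_{A_i}D_\pm^2]\le8\rho\kappa\,\mathbb En_i=8\kappa\mu_i(x).$$
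Also $\max\{\Lambda_+,\Lambda_-\}\le\rho\kappa n_i+|D_+|+|D_-|$. Taking expectations in (5), and using $2\sqrt{8y}\le y/M+8M$, we obtain
$$\mathbb E\Big[\mathbf 1_{A_i}\ln\frac1{f_i}\Big]\le\ln M+\kappa\mu_i(x)+2\sqrt{8\kappa\mu_i(x)}\le\Big(1+\frac1M\Big)\kappa\mu_i(x)+9M.\tag{6}$$

**All targets.** Let $\alpha=1-3/M$ and $\lambda=(1+1/M)\kappa/\alpha$. By (4), $\Pr[A_i\cap B]\ge\alpha$. Apply Jensen's inequality conditionally on $A_i\cap B$. Since $\ln(1/f_i)\ge0$, (6) gives
$$\mathbb E[\mathbf 1_Bf_i]\ge\alpha\exp\big(-\lambda\mu_i(x)-9M/\alpha\big).$$
By the definition of $B$, the left sides sum to at most $2M\delta$. Hence $\sum_ie^{-\mu_i(\lambda x)}\le K\delta$, where $K=2Me^{9M/\alpha}/\alpha$ depends only on $M$. Now (2) and (1) give
$$|x|\ge\frac{Z_\delta-z\ln K}\lambda\ge2\,\frac{M-3}{M+1}\,(1-M\epsilon)\Big(1-\frac{\ln K}{\ln(1/\delta)}\Big)(1-\rho)\frac{Z_\delta}{\epsilon^2}.$$
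Choose $M$ large and then $\epsilon_0$ small. Since $|x|$ is the average of $\mathbb EN$ over the random instance, the theorem follows. ∎

Theorem 5 also applies to guarantees of the form "accurate within $n$ calls with probability $1-\delta$", since the algorithm can be stopped after $n$ calls. On $\xi$-close instances, $Z_\delta$ changes by a factor of at most $1/(1-\xi)$. So Theorems 4 and 5 agree up to a factor $1+o(1)$ as $\rho$, $\delta$ and $\epsilon^2\ln k$ tend to $0$.

Leaving out the trees costs nothing in this regime. If $I$ contains all other graphlets and $\rho\le1/2$, then the identity $\tau_j=t_j-m_j$ yields each tree count with error at most $\epsilon m_j\le\epsilon\tau_j$.

The bound of Theorem 2 is also asymptotically tight as a function of $z$, $s$, $\epsilon$ and $\delta$. Let $I$ contain all graphlets that are not trees, prescribe $t_j=1$ for all $j$, and let $p$ maximize $\sum_{i\in I}\ln b_i(p)$. Set $g_i=\theta/b_i(p)$ for a small $\theta>0$, and let the trees fill up the totals. Then $z\le1/\theta$, and (3) gives $\sum_{i\in I}\mu_i(x)\le s\theta|x|$ for every $x$. Hence $\rho\le s\theta$, and by Jensen's inequality $\sum_{i\in I}e^{-\mu_i(x)}\ge se^{-\theta|x|}$. Together with (1), this shows that $Z_\delta=z\ln(s/\delta)$. Rounding $g$ to a rational vector changes these quantities arbitrarily little.

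#### 3.3.4 A lower bound for AGS

We next show that no better analysis of AGS could give Theorem 2.

**Theorem 6.** *For all sufficiently large $k$ and $\bar c$, there is a colored graph containing every $k$-graphlet on which AGS with exact choices has*
$$\mathbb EN=\Omega\big(\min\{k^2,\bar c^{1/3}\}\big)\cdot\mathrm{OPT}(\bar c).$$

For the threshold of Theorem 1, the ratio is $\Omega(k^{2/3})$ for every $\epsilon$, and it is $\Omega(k^2)$ when $\epsilon\le k^{-2}$. The proof realizes the example of Section 3.1, a variant of the classical bad instance for greedy set cover, with actual graphlets.

*Proof.* **The graphlets.** Let $d=\lfloor k/2\rfloor$. Let $R$ be the tree formed by a path $v_0v_1\cdots v_{k-1-d}$ and $d$ leaves attached to $v_0$. Take positive multiples of four $a_1<a_2\le k-d-5$, and any graph $F$ on those $d$ leaves.

Let $H(a_1,a_2,F)$ be $R$ together with the edges of $F$ and the two chords $v_av_{a+2}$, for $a\in\{a_1,a_2\}$. Each chord closes a triangle. Let $S(a_1,a_2)$ be the tree obtained from $R$ by adding the two chords and deleting the two edges $v_{a+1}v_{a+2}$. Its two nodes of degree $3$ are at distances $a_1$ and $a_2-1$ from $v_0$.

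In $H(a_1,a_2,F)$, the node $v_0$ has degree $d+1$ and all other nodes have smaller degree. So a spanning tree with a node of degree $d+1$ contains all edges at $v_0$ and no edge of $F$. It is determined by omitting one edge from each of the two triangles on the path.

Omitting the chord leaves no node of degree $3$ in that triangle, and omitting another edge leaves exactly one. If both chords are kept, the four choices put these nodes at distances $a_1$ or $a_1+1$, and $a_2-1$ or $a_2$, from $v_0$. It follows that $H(a_1,a_2,F)$ has exactly one spanning tree of shape $R$, exactly one of shape $S(a_1,a_2)$, and none of any other shape $S(a_1',a_2')$.

There are $\Omega(k^2)$ pairs $(a_1,a_2)$. For each pair, deleting $v_0$ shows that non-isomorphic graphs $F$ give non-isomorphic graphlets. There are at least $2^{\binom d2}/d!=2^{\Omega(k^2)}$ such graphs.

Let $m=\lfloor c_0\min\{k^2,\bar c^{1/3}\}\rfloor$ for a small absolute constant $c_0$. Choose $m$ pairs, with trees $S_1,\dots,S_m$. For the $\ell$-th pair, choose a group of $2^\ell$ of its graphlets. We call the chosen graphlets *special* and all others *ordinary*.

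**The counts.** Fix $k$ and $\bar c$, and let $\theta>0$ be a small rational. In the rest of the proof, $O(\cdot)$ refers to $\theta\to0$. Prescribe the total $1$ for $R$, the total $1/3$ for each $S_\ell$, and the total $1/\theta$ for every other treelet.

Give each special graphlet the count $\theta$. Give each ordinary graphlet $H_i$ that is not a tree the count $\omega\min\{t_j:\sigma_{ij}>0\}$, where $\omega=1/(4sk^k)$. Since $\sigma_{ij}\le k^k$, for small $\theta$ these counts use at most half of each total. The trees fill up the rest.

Every ordinary graphlet has probability at least $\omega$ under some treelet. Every special graphlet has probability $\theta$ under $R$. Hence $\mathrm{OPT}(\bar c)\le\bar c/\theta+O(1)$.

**The run of AGS.** While some ordinary graphlet is uncovered, an exact choice returns an uncovered graphlet with probability at least $\omega$. This initial phase therefore lasts at most $s\bar c/\omega=O(1)$ steps in expectation. With probability $1-O(\theta)$, no special graphlet occurs in it. We condition on this event and count only the later calls.

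Let $u_\ell$ be the current number of uncovered graphlets in group $\ell$. The probability of returning an uncovered graphlet is $3\theta u_\ell$ for $S_\ell$, it is $\theta\sum_\ell u_\ell$ for $R$, and it is $O(\theta^2)$ for every other treelet. So AGS uses only $R$ and the $S_\ell$. Let $x_R$ and $x_\ell$ be the numbers of these calls so far.

For a graphlet of group $\ell$, the sum in Lemma 1 equals $W^{(\ell)}=\theta(x_R+3x_\ell)$. Let $\gamma=1/(12m)$ and $J=[\bar c/(1+\gamma),\bar c/(1-\gamma)]$. The length of $J$ is at most $3\gamma\bar c$. By Lemma 1, the probability that some special graphlet becomes covered while the value $W^{(\ell)}$ of its group is outside $J$ is at most $2^{m+2}e^{-\gamma^2\bar c/3}$. This is at most $1/2$ if $c_0$ is small. Suppose it does not happen.

Consider a call on $R$, and let $\ell$ be the largest index with $u_\ell>0$. If $u_\ell=2^\ell$, then $\sum_{\ell'}u_{\ell'}<2^{\ell+1}<3u_\ell$, and $R$ would not be an exact choice. So group $\ell$ has both a covered and an uncovered member. Hence $W^{(\ell)}$ lies in $J$ both before and after the call, and the call raises it by $\theta$. Summing over the groups gives
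$$\theta x_R\le3\gamma\bar c\,m=\bar c/4.$$
At termination $W^{(\ell)}\ge3\bar c/4$, so $x_\ell\ge\bar c/(6\theta)$ for every $\ell$. Thus $\mathbb EN\ge(1-O(\theta))\,m\bar c/(12\theta)$. Taking $\theta$ small completes the proof. ∎

### 3.4 Lower-level details

**Computing the mixtures.** The program defining $p$ changes only when an uncovered target occurs. So FGS solves at most $s\bar c$ concave programs, however large $z$ is. Exact solutions are not needed. If $\sum_{i\in U}y_ib_{ij}/b_i(p)\le1+\zeta$ for every $j$, which the algorithm can check, then (3) holds with $1+\zeta$ on the right. Theorems 2 and 3 then hold with their bounds on $N$ multiplied by $1+\zeta$.

**Absent graphlets.** If some targets may be absent, add one virtual colorful copy of each target as a separate component. The new totals are known, and a sample from the padded instance takes at most one real call. For $\epsilon\le1/2$, estimate each $g_i+1$ with relative error $\epsilon/2$. The estimate is at most $5/4$ if $g_i=0$, and at least $3/2$ otherwise. In the second case, subtracting $1$ leaves an error of at most $\epsilon(g_i+1)/2\le\epsilon g_i$. So absent graphlets are recognized too, and our bounds hold with the benchmarks of the padded instance.

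**Uncolored counts.** The error due to the coloring is controlled by standard averaging. Let $p_k=k!/k^k$, and build the table on $Q=\lceil3\ln(2s/\delta)/(p_k\epsilon^2)\rceil$ disjoint, independently colored copies of $G$. In each of them, the colorful fraction of the copies of $H_i$ lies in $[0,1]$ and has mean $p_k$. By the Chernoff bound, with probability at least $1-\delta$, every $g_i/(Qp_k)$ with $i\in I$ is within a factor $1\pm\epsilon$ of the number of induced copies of $H_i$ in $G$. This multiplies the build-up cost by $Q$, and our theorems apply unchanged to the merged table.

## 4 Conclusions

Sampling treelets from a fair mixture gives multiplicative estimates of all graphlet counts within a factor $1+2\epsilon$ of the clairvoyant cost, whereas the greedy rule can lose a factor of order $k^2$. When most treelet copies are induced, the number of samples needed around any input is asymptotically $2\epsilon^{-2}Z_\delta$.

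Two questions remain open. We do not know whether the term $Z_\delta\ln k$ in Theorem 4 is necessary when $\epsilon$ is constant. We also do not know how much the identities $t_j=\sum_i\sigma_{ij}g_i$ can save when $\rho$ is close to $1$.
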